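\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Lmat}{\mathbb{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\RSP}{\textnormal{RS-Prox}}

\title{Randomized Subspace Acceleration under Fractional Sketch Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Omiya, Poirion and Takeda showed that a convex function with smoothness matrix $\Lmat$ can be minimized from $\Oh(\sqrt{\omega\ell L}\,R_0/\sqrt\epsilon)$ independent sketches of its gradient. Here $\omega$ and $\ell L$ bound the second moments of the sketch weighted by $I_d$ and by $\Lmat$.

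We prove that, for every sketch distribution, the weight $\Lmat$ can be replaced by $\Lmat^\beta$ with any $\beta\in(1/2,1]$. If $\tau_\beta$ bounds the corresponding moment, then $\sqrt{\omega\ell L}$ becomes $\omega(\tau_\beta/\omega)^{1/(2\beta)}$, up to a constant depending only on $\beta$, in both the convex and the strongly convex setting. This factor is never larger than the old one and can be smaller by a power of the dimension. The method uses each sketch once, does not know $\Lmat$, and also works with nonlinear unbiased compressors. The convex bound is minimax optimal for each $\beta>1/2$. At $\beta=1/2$ it holds with a subpolynomial loss, and we show that for general compressors no zero-respecting method can avoid an unbounded loss.
\end{abstract}

\section{Introduction}

We study the problem
\[
\min_{x\in\R^d} f(x),
\]
for a convex or strongly convex function $f$ whose curvature is bounded by a matrix $\Lmat\succeq0$. We write $x^\star$ for a minimizer, $f^\star\coloneqq f(x^\star)$, $R_0\coloneqq\norm{x_0-x^\star}$, $\Delta_0\coloneqq f(x_0)-f^\star$ and $L\coloneqq\norm{\Lmat}$.

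\paragraph{Randomized subspace methods and acceleration.}
A randomized subspace method \cite{kozak} observes the gradient only through sketches $PP^\top\nabla f(y)$, where $P\in\R^{d\times r}$ is random. Omiya, Poirion and Takeda \cite{opt} accelerated such methods for every distribution that satisfies
\begin{equation}\label{eq:old}
\E[PP^\top]=I_d,\qquad \E[(PP^\top)^2]\preceq\omega I_d,\qquad \E[PP^\top\Lmat PP^\top]\preceq \ell L\,I_d .
\end{equation}
Their method, RS-NAG, needs only scalar parameters. Its complexity is that of Nesterov's method \cite{nesterov} with $\sqrt L$ replaced by $\sqrt{\omega\ell L}$ \cite[Theorems~3.3 and~4.3]{opt}. To our knowledge, this is the best published bound for general sketch distributions.

\paragraph{Limitations of existing bounds.}
The product $\omega\cdot\ell L$ combines two different worst cases. The constant $\omega$ counts noise in all directions, including nearly flat ones, while $\ell L$ can be dominated by a few directions of high curvature. Sharper dependence on the spectrum is known in special situations. If $\Lmat$ is known and the directions can be chosen freely, accelerated coordinate descent \cite{aqry,ns} can be run in an eigenbasis of $\Lmat$. There are also results for quadratics, and for Gaussian directions when the Hessian is Lipschitz \cite{yue,yarotsky,ds}. None of these covers a general convex function observed through a prescribed sketch distribution; see Appendix~\ref{app:related}.

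\begin{table}[t]
\centering
\caption{Number of sketches, up to absolute constants. Here $K_\beta=\omega(\tau_\beta/\omega)^{1/(2\beta)}$ is nondecreasing in $\beta$, $K_1=\sqrt{\omega\ell L}$, $\Gamma=K_1/K_{1/2}$, and $c_\beta$ depends only on $\beta$.}
\label{tab:main}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lcc@{}}
\toprule
Method & Convex & Strongly convex\\
\midrule
Compressed acceleration \cite{li} & $\omega\sqrt L\,\frac{R_0}{\sqrt\epsilon}$ & $\omega\sqrt L\,\frac1{\sqrt\mu}\log\frac{\Delta_0}\epsilon$\\
RS-NAG \cite{opt} & $K_1\frac{R_0}{\sqrt\epsilon}$ & $K_1\frac1{\sqrt\mu}\log\frac{\Delta_0}\epsilon$\\
\midrule
\textbf{RS-Prox}, any $\beta\in(\frac12,1]$ & $c_\beta K_\beta\frac{R_0}{\sqrt\epsilon}$ & $c_\beta K_\beta\frac1{\sqrt\mu}\log\frac{\Delta_0}\epsilon$\\
\textbf{RS-Prox}, tuned $\beta$ & $K_{1/2}\,e^{\Oh(\sqrt{\log\Gamma})}\frac{R_0}{\sqrt\epsilon}$ & $K_{1/2}\,e^{\Oh(\sqrt{\log\Gamma})}\frac1{\sqrt\mu}\log\frac{\Delta_0}\epsilon$\\
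\bottomrule
\end{tabular}
\end{table}

\paragraph{Our approach.}
This raises the following question:
\begin{center}
\emph{Can the factor $\sqrt{\omega\ell L}$ be improved for an arbitrary sketch distribution,\\ using only second moments and without knowing $\Lmat$?}
\end{center}
We show that it can; see Table~\ref{tab:main}. During a proximal step with parameter $\lambda$, noise only needs to be controlled in the norm given by $\min\{I_d,\lambda\Lmat\}$. A short proximal step therefore needs few sketches. Our method, RS-Prox, builds a long proximal step recursively from short ones. Its iterates can be far from the exact proximal points in the Euclidean norm. The main technical step is an accuracy criterion that tolerates this error and is preserved by the recursion.

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{A sharper rate for every sketch distribution.} Theorems~\ref{thm:convex} and~\ref{thm:strong} replace $K_1=\sqrt{\omega\ell L}$ by $K_\beta$ for any $\beta>1/2$, with no logarithmic loss. They require no rotation invariance, concentration, linearity or reuse of sketches.
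\item \textbf{Small gradients.} With $N$ sketches, the same output has root-mean-square gradient norm $\Oh_\beta(K_\beta^2R_0/N^2)$.
\item \textbf{Polynomial gains for standard sketches.} For Haar, coordinate and Gaussian sketches, the improvement over the RS-NAG bound can be as large as $d^{1/2-o(1)}$.
\item \textbf{Optimality and the threshold $1/2$.} The convex bound is optimal for every $\beta>1/2$ (Proposition~\ref{prop:lower}). For general compressors and zero-respecting methods, it fails at $\beta=1/2$ (Theorem~\ref{thm:endpoint}).
\end{itemize}
Our constants are very large and have not been optimized. The results concern the order of the oracle complexity.

\paragraph{Notation.}
We use $\norm{\cdot}$ for the Euclidean norm and the spectral norm, and set $\norm{v}_B^2\coloneqq v^\top Bv$ for $B\succeq0$. Functions of $\Lmat$ act on its eigenvalues, and $\Lmat^\dagger$ is its pseudoinverse.

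\section{Preliminaries}\label{sec:prelim}

\subsection{Oracle complexity}
A method chooses a point $y$ and receives $\Cc(\nabla f(y))$, where $\Cc:\R^d\to\R^d$ is a random map drawn independently at each request. We call each answer a \emph{sketch}. The main case is $\Cc(v)=PP^\top v$, in which $N$ sketches cost $rN$ directional derivatives. We also allow nonlinear $\Cc$.

\subsection{Problem setting and sketch assumptions}

\begin{assumption}[Matrix smoothness]\label{ass:smooth}
The function $f$ is differentiable, and for a nonzero matrix $\Lmat\succeq0$,
\[
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac12\norm{y-x}_\Lmat^2\qquad\text{for all }x,y\in\R^d .
\]
\end{assumption}

\begin{assumption}[Fractional sketch moment]\label{ass:sketch}
For an exponent $\beta\in[1/2,1]$, constants $\omega,\tau_\beta>0$ and all $v\in\R^d$,
\[
\E[\Cc(v)]=v,\qquad \E\norm{\Cc(v)}^2\le\omega\norm v^2,\qquad \E\norm{\Cc(v)}^2_{\Lmat^\beta}\le\tau_\beta\norm v^2 .
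\]
\end{assumption}

For $\Cc(v)=PP^\top v$, the last condition reads $\E[PP^\top\Lmat^\beta PP^\top]\preceq\tau_\beta I_d$. Thus \eqref{eq:old} is the case $\beta=1$, with $\tau_1=\ell L$. Since $\Lmat^\beta\preceq L^\beta I_d$, a distribution that satisfies \eqref{eq:old} satisfies Assumption~\ref{ass:sketch} for every $\beta$. Define
\[
\sigma\coloneqq\tau_\beta^{1/\beta},\qquad
K_\beta\coloneqq\omega\Bigl(\frac{\tau_\beta}{\omega}\Bigr)^{1/(2\beta)},\qquad
W(\lambda)\coloneqq\min\bigl\{\tau_\beta\lambda^\beta,\;K_\beta\sqrt\lambda\bigr\}.
\]

\begin{proposition}\label{prop:moments}
Under Assumption~\ref{ass:sketch}, we have $\omega\ge1$, $L\le\sigma$ and $\E\norm{\Cc(v)}_\Lmat^2\le\sigma\norm v^2$. If $\omega$ and all $\tau_\beta$ are the smallest admissible constants, then $K_\beta$ is nondecreasing on $[1/2,1]$, and $\Gamma\coloneqq K_1/K_{1/2}$ satisfies
\[
1\le\Gamma\le\sqrt\omega,\qquad K_\beta\le K_{1/2}\,\Gamma^{2(2\beta-1)} .
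\]
\end{proposition}

Note that $K_{1/2}=\tau_{1/2}$. The proof is in Appendix~\ref{app:prelim}.

\section{RS-Prox for convex problems}\label{sec:convex}

\begin{assumption}[Convexity]\label{ass:convex}
The function $f$ is convex and attains its minimum.
\end{assumption}

Fix $\beta\in(1/2,1]$, and set
\[
Q\coloneqq2^{16/(2\beta-1)},\qquad c_\beta\coloneqq10^{17}Q .
\]
Given $x$ and $\lambda>0$, let $w$ be the minimizer of $f+\frac1{2\lambda}\norm{\cdot-x}^2$, and define
\[
G_\lambda(x)\coloneqq\nabla f(w)=(x-w)/\lambda .
\]
Algorithm~\ref{alg} seeks a point whose gradient is close to $G_\lambda(x)$. Its loop is a three-sequence accelerated method for the proximal problem, in which the descent step is a recursive call. The loop produces an estimate $z_n$ of $w$, but $\nabla f(z_n)$ may still be large. The last line corrects this with a shorter proximal step. It relies on the identity $G_{\lambda/16}((x+15w)/16)=G_\lambda(x)$.

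\begin{algorithm}[t]
\caption{$\RSP(x,\lambda,\delta)$}\label{alg}
\begin{algorithmic}[1]
\Require $x\in\R^d$, $\lambda>0$, $\delta\in(0,1/8]$, and the constants $\beta,\omega,\tau_\beta$
\If{$\sigma\lambda\le\delta^2/2$}
\State \Return $x-\lambda\,\Cc(\nabla f(x))$
\EndIf
\State $\bar\lambda\gets\min\{\lambda,(\omega/\tau_\beta)^{1/\beta}\}$, \quad $m\gets\lceil\tau_\beta\bar\lambda^\beta\rceil$
\State $\gamma\gets\delta/200$, \quad $\alpha\gets\gamma^6\bar\lambda/Q^2$, \quad $n\gets\lceil8\gamma^{-1}\sqrt{\lambda/\alpha}\,\rceil$
\State $A_0\gets0$, \quad $p_0\gets x$, \quad $z_0\gets x$
\For{$k=1,\dots,n$}
\State $a_k\gets\alpha k/16$, \quad $A_k\gets A_{k-1}+a_k$
\State $y_k\gets(A_{k-1}p_{k-1}+a_kz_{k-1})/A_k$
\State $p_k\gets\RSP(y_k,\alpha,1/8)$
\State $\hat v_k\gets$ the average of $m$ new sketches $\Cc(\nabla f(p_k))$
\State $z_k\gets x-\frac{\lambda}{\lambda+A_k}\sum_{i\le k}a_i\hat v_i$
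\EndFor
\State \Return $\RSP\bigl((x+15z_n)/16,\ \lambda/16,\ 0.9\,\delta\bigr)$
\end{algorithmic}
\end{algorithm}

Differences of gradients lie in the range of $\Lmat$. On this range we use the norm
\[
|q|_\lambda^2\coloneqq\norm q^2+\lambda^{-1}\norm q_{\Lmat^\dagger}^2 .
\]
The next proposition states the accuracy criterion that the recursion preserves. Appendix~\ref{app:convex} contains the proofs for this section.

\begin{proposition}[Simulation of a proximal step]\label{prop:prox}
Let Assumptions~\ref{ass:smooth}, \ref{ass:sketch} and~\ref{ass:convex} hold with $\beta>1/2$. Let $p=\RSP(x,\lambda,\delta)$, $v=\nabla f(p)$ and $G=G_\lambda(x)$. Then
\[
\textup{(a)}\ \ \E|v-G|_\lambda^2\le\delta^2\norm G^2,\qquad
\textup{(b)}\ \ \E\ip v{x-p}\ge\tfrac\lambda2\norm G^2,\qquad
\textup{(c)}\ \ \norm{\E[x-p]}\le2\lambda\norm G .
\]
The call uses at most $1+D\delta^{-6}W(\lambda)$ sketches, where $D\coloneqq180\cdot200^4\,Q$.
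\end{proposition}

In (c), the norm is outside the expectation. This is what allows large mean-zero errors in flat directions.

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{ass:smooth}, \ref{ass:sketch} and~\ref{ass:convex} hold with $\beta>1/2$. For every $\lambda>0$, the point $\hat x=\RSP(x_0,\lambda,1/8)$ is computed from at most $1+c_\beta W(\lambda)$ sketches and satisfies
\[
\E[f(\hat x)-f^\star]\le\frac{R_0^2}\lambda,\qquad \E\norm{\nabla f(\hat x)}^2\le\frac{2R_0^2}{\lambda^2}.
\]
In particular, $\E[f(\hat x)-f^\star]\le\epsilon$ is achieved with
\begin{equation}\label{eq:main}
N\le1+c_\beta\min\Bigl\{K_\beta\frac{R_0}{\sqrt\epsilon},\ \tau_\beta\Bigl(\frac{R_0^2}\epsilon\Bigr)^{\beta}\Bigr\}
\end{equation}
sketches. Given a budget $N\ge2$, the choice $\lambda=(N/(2c_\beta K_\beta))^2$ does not require $R_0$ and gives
\[
\E[f(\hat x)-f^\star]\le4c_\beta^2K_\beta^2\,\frac{R_0^2}{N^2}.
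\]
\end{theorem}

For $\beta=1$ this is the rate of \cite[Theorem~3.3]{opt}, up to an absolute constant. Lowering $\beta$ decreases $K_\beta$ and increases $c_\beta$. Balancing the two gives the following bound.

\begin{corollary}\label{cor:tuned}
Take the smallest admissible moment constants, and choose $\beta$ by $2\beta-1=(1+\log\Gamma)^{-1/2}$. Then
\[
c_\beta K_\beta\le10^{17}\,\tau_{1/2}\,e^{14\sqrt{1+\log\Gamma}}=10^{17}\,K_1\,\frac{e^{14\sqrt{1+\log\Gamma}}}{\Gamma}.
\]
\end{corollary}

The last fraction is bounded on $[1,\infty)$ and equals $\Gamma^{-1+o(1)}$. Hence, for every pair of a sketch distribution and a matrix $\Lmat$, our bound is at most an absolute constant times the RS-NAG bound. It is smaller by a factor $\Gamma^{1-o(1)}$ as $\Gamma$ grows.

\section{RS-Prox for strongly convex problems}\label{sec:strong}

\begin{assumption}[Strong convexity]\label{ass:strong}
The function $f$ is $\mu$-strongly convex for some $\mu>0$.
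\end{assumption}

Here it suffices to repeat a proximal step with a fixed parameter.

\begin{theorem}\label{thm:strong}
Let Assumptions~\ref{ass:smooth}, \ref{ass:sketch} and~\ref{ass:strong} hold with $\beta>1/2$, and let $x_{k+1}=\RSP(x_k,4/\mu,1/8)$. Then
\[
\E[f(x_k)-f^\star]\le2^{-k}\Delta_0\qquad\text{for all }k\ge0 .
\]
In particular, expected error $\epsilon<\Delta_0$ is achieved with
\[
N\le3c_\beta\frac{K_\beta}{\sqrt\mu}\Bigl\lceil\log_2\frac{\Delta_0}\epsilon\Bigr\rceil
\]
sketches.
\end{theorem}

The proof is in Appendix~\ref{app:strong}. By Corollary~\ref{cor:tuned}, this improves \cite[Theorem~4.3]{opt} by the same factor as in the convex case.

\section{Examples of sketches}\label{sec:examples}

We take $r=1$, which is the best choice for the RS-NAG bound \cite[Proposition~5.2]{opt}. The Haar sketch is then uniform on the sphere of radius $\sqrt d$. The coordinate sketch is $\sqrt d\,e_i$ with $i$ uniform, and the Gaussian sketch is $\mathcal N(0,I_d)$.

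\begin{table}[ht]
\centering
\caption{Smallest moment constants for $r=1$.}\label{tab:ex}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
Sketch & $\omega$ & $\tau_\beta$\\
\midrule
Haar & $d$ & $\frac d{d+2}(\tr\Lmat^\beta+2L^\beta)$\\
Coordinate & $d$ & $d\max_i(\Lmat^\beta)_{ii}$\\
Gaussian & $d+2$ & $\tr\Lmat^\beta+2L^\beta$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:examples}
The three sketches have the constants in Table~\ref{tab:ex}. Suppose in addition that $d\ge2$ is a power of two, that $\Lmat$ has eigenvalues $i^{-a}$ for $1\le i\le d$, and that its eigenvectors are the columns of a normalized Hadamard matrix. Then $K_1\ge\sqrt{d/2}$ for all three sketches, whereas a suitable $\beta$ gives
\[
c_\beta K_\beta=\Oh_a(d^{1-a/2})\quad\text{if }1<a<2,\qquad c_\beta K_\beta=d^{o(1)}\quad\text{if }a=2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:strong}. For example, let $1<a<2$ and $\mu=d^{-a}$. Then RS-Prox halves the expected error with $\Oh_a(d)$ directional derivatives, although the condition number is $d^a$. The RS-NAG bound is of order $d^{(1+a)/2}$. So is the bound $\sum_i\sqrt{\Lmat_{ii}/\mu}$ for accelerated coordinate descent with non-uniform sampling in the given coordinates \cite{aqry,ns}.

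\section{Lower bounds}\label{sec:lower}

We first show that \eqref{eq:main} is optimal up to the value of $c_\beta$. This follows from a lower bound of Dorn et al.\ \cite{dorn}. Appendix~\ref{app:lower} contains the proofs for this section.

\begin{proposition}\label{prop:lower}
Let $\beta\in[1/2,1]$, $\omega\ge1$, $\tau_\beta,R>0$ and $0<\epsilon\le\sigma R^2/96$. There are $d$, $r$ and $\Lmat$ such that the rank-$r$ coordinate sketch satisfies Assumption~\ref{ass:sketch} and the following holds. If a randomized method uses at most $N$ sketches and has expected error at most $\epsilon$ for all $f$ satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:convex} with $R_0\le R$, then $N\ge10^{-6}\,W(R^2/\epsilon)$.
\end{proposition}

We next consider $\beta=1/2$. A method started at $x_0=0$ is \emph{zero-respecting} if its query points and its output are supported on coordinates that were nonzero in some earlier answer. This includes every method that forms linear combinations of its answers, such as RS-NAG and RS-Prox.

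\begin{theorem}[Failure at the endpoint]\label{thm:endpoint}
For every integer $J\ge2$ there are $f$, $\Lmat$ and a nonlinear map $\Cc$ that satisfy Assumptions~\ref{ass:smooth}, \ref{ass:sketch} and~\ref{ass:convex} with $\beta=1/2$ and $\log\omega=\Theta(J\log J)$, and there is a budget $N$, such that every zero-respecting method using $N$ sketches has
\[
\E[f(\hat x)-f^\star]\ge10^{-5}J^2\,K_{1/2}^2\,\frac{R_0^2}{N^2}.
\]
\end{theorem}

Thus, for general compressors and zero-respecting methods, the range $\beta>1/2$ in Theorem~\ref{thm:convex} is exact. At $\beta=1/2$, the worst-case loss in the number of sketches lies between $\Omega(\log\omega/\log\log\omega)$ and $e^{\Oh(\sqrt{\log\omega})}$.

\section{Conclusion}

For every unbiased sketch distribution, the factor $\sqrt{\omega\ell L}$ in randomized subspace acceleration can be replaced by $K_\beta$ for any $\beta>1/2$. The method needs only scalar moment bounds, and its convex rate is optimal for the class that these bounds define.

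Two questions at $\beta=1/2$ remain open. We do not know the exact size of the loss. Since the map in Theorem~\ref{thm:endpoint} is nonlinear, we also do not know whether any loss is necessary for linear sketches $PP^\top$.

\appendix

\section{Related work}\label{app:related}

\subsection{Other accelerated and spectrum-dependent bounds}
Acceleration under an unweighted second-moment bound gives the factor $\omega\sqrt L$ \cite{vbs,li}. The follow-up \cite{opt2} to RS-NAG removes the need for smoothness constants in the non-accelerated method and keeps its dependence on $\ell L$.

Yue et al.\ \cite{yue} state a bound of order $\tr(\Lmat^{1/2})/\sqrt\mu$, up to logarithms, for quadratics and Gaussian directions. Their extension to convex functions assumes a Lipschitz Hessian and has an additional term $d\epsilon^{-2/7}$. Yarotsky \cite{yarotsky} accelerates SGD on quadratics with power-law spectra by using many momentum time scales. Derezi\'nski and Sidford \cite{ds} solve explicitly given linear systems in time governed by power means of the spectrum, using a recursive chain of sketched and regularized preconditioners. Their chain is the closest precedent for our recursion. It stores and reuses sketches that give spectral approximations, which our model does not provide.

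\subsection{Sources of the techniques}
Acceleration with inexact proximal steps goes back to \cite{guler,ms,catalyst}, and condition (b) is a relative-error condition in the spirit of \cite{ms}. The use of increasing regularization to make a gradient small comes from \cite{az,loz}. Choosing the sketch size according to the regularization level is standard in sketching; see \cite{lp,ds}. Our potential function extends the three-sequence potential used in \cite{opt} by a term for noise in flat directions. Theorem~\ref{thm:endpoint} uses the probabilistic zero-chain idea of \cite{arjevani}.

\section{Missing proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
By Jensen's inequality, $\norm v^2\le\omega\norm v^2$ and $\norm v_{\Lmat^\beta}^2\le\tau_\beta\norm v^2$. Hence $\omega\ge1$ and $L\le\sigma$. Since $\Lmat\preceq L^{1-\beta}\Lmat^\beta$, we get $\E\norm{\Cc(v)}_\Lmat^2\le\sigma^{1-\beta}\tau_\beta\norm v^2=\sigma\norm v^2$.

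Now take the smallest constants and put $\tau_0\coloneqq\omega$. If $(\kappa_i,u_i)$ are orthonormal eigenpairs of $\Lmat$, then $\E\norm{\Cc(v)}_{\Lmat^\beta}^2=\sum_i\kappa_i^\beta\,\E\ip{u_i}{\Cc(v)}^2$. H\"older's inequality gives
\[
\tau_{(1-\theta)b+\theta b'}\le\tau_b^{1-\theta}\tau_{b'}^\theta\qquad(0\le b<b'\le1,\ 0<\theta<1).
\]
Taking $b=0$ shows that $(\tau_\beta/\omega)^{1/\beta}$, and hence $K_\beta$, is nondecreasing. Taking $b=1/2$ and $b'=1$ gives $\tau_\beta\le\tau_{1/2}^{2-2\beta}\tau_1^{2\beta-1}$. As $\Gamma^2=\omega\tau_1/\tau_{1/2}^2$, this yields
\[
K_\beta\le\tau_{1/2}\,\Gamma^{(2\beta-1)/\beta}\le\tau_{1/2}\,\Gamma^{2(2\beta-1)} .
\]
Finally, the first paragraph with $\beta=1/2$ gives $\tau_1\le\tau_{1/2}^2$, so $\Gamma\le\sqrt\omega$.
\end{proof}

\section{Missing proofs for Section~\ref{sec:convex}}\label{app:convex}

We begin with a standard fact. For any $x,y$, the vector $q=\nabla f(x)-\nabla f(y)$ satisfies
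\begin{equation}\label{eq:coco}
q\in\operatorname{range}\Lmat,\qquad \norm q^2/L\le\norm q_{\Lmat^\dagger}^2\le\ip q{x-y}\le\norm{x-y}_\Lmat^2 .
\end{equation}
Indeed, $\varphi=f-\ip{\nabla f(y)}\cdot$ is minimized at $y$, so $\varphi(y)\le\varphi(x)+\ip qs+\frac12\norm s_\Lmat^2$ for all $s$. This forces $q\in\operatorname{range}\Lmat$ and $\varphi(x)-\varphi(y)\ge\frac12\norm q_{\Lmat^\dagger}^2$. Also $\varphi(x)-\varphi(y)\le\frac12\norm{x-y}_\Lmat^2$. Adding the same bounds with $x$ and $y$ exchanged proves \eqref{eq:coco}.

For $q\in\operatorname{range}\Lmat$ and any $u,\zeta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\ip q{u+\zeta}|\le|q|_\lambda\bigl(\norm u^2+\lambda\norm\zeta_\Lmat^2\bigr)^{1/2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:prox}]
In every recursive call, the ratio $\lambda/\delta^2$ is at most half that of the caller. The recursion stops when this ratio is at most $1/(2\sigma)$. The recursion tree is therefore finite and deterministic, and we argue by induction on its height. All iterates are square integrable, because $\nabla f$ is Lipschitz and $\omega<\infty$. Throughout, $w=x-\lambda G$ is the exact proximal point.

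\smallskip\noindent\textbf{(i) The base case.}
One sketch is used. Let $s=\sigma\lambda\le\delta^2/2\le1/128$ and $g=\nabla f(x)$. By \eqref{eq:coco}, $\norm{g-G}\le L\norm{x-w}\le s\norm G$. Since $p-w=\lambda(G-\Cc(g))$, Proposition~\ref{prop:moments} gives
\[
\E\norm{p-w}_\Lmat^2\le\lambda^2\bigl(\norm{G-g}_\Lmat^2+\E\norm{\Cc(g)}_\Lmat^2\bigr)\le\lambda s\bigl(s^2+(1+s)^2\bigr)\norm G^2 .
\]
By \eqref{eq:coco}, $|v-G|_\lambda^2\le\frac{1+s}\lambda\norm{p-w}_\Lmat^2$. Hence $\E|v-G|_\lambda^2\le2s\norm G^2\le\delta^2\norm G^2$, which is (a). Using \eqref{eq:coco} again,
\[
\E\ip v{x-p}\ge\E\ip g{x-p}-\E\norm{x-p}_\Lmat^2\ge\lambda(1-s)\norm g^2\ge\lambda(1-s)^3\norm G^2,
\]
which gives (b). Finally, $\E[x-p]=\lambda g$ gives (c).

From now on, assume $\sigma\lambda>\delta^2/2$.

\smallskip\noindent\textbf{(ii) The number of sketches.}
Put $\nu=\tau_\beta\bar\lambda^\beta=\min\{\omega,(\sigma\lambda)^\beta\}$. Then $\nu\ge\delta^2/2$ and $W(\lambda)=\nu\sqrt{\lambda/\bar\lambda}$. Moreover,
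\[
n\le9\gamma^{-1}\sqrt{\lambda/\alpha}=9Q\gamma^{-4}\sqrt{\lambda/\bar\lambda},\qquad
W(\alpha)\le\nu(\gamma^3/Q)^{2\beta}\le2^{-16}\nu\gamma^3/Q .
\]
The last inequality uses $Q^{2\beta-1}=2^{16}$; this is where $\beta>1/2$ is needed. By induction, one pass through the loop uses at most
\[
m+1+8^6D\,W(\alpha)\le\nu\bigl(5\delta^{-2}+4D\gamma^3/Q\bigr)
\]
sketches. The whole loop therefore uses at most
\[
\bigl(45Q\gamma^{-4}\delta^{-2}+36D/\gamma\bigr)W(\lambda)=\bigl(\tfrac14+7200\,\delta^5\bigr)D\delta^{-6}W(\lambda)\le\tfrac12D\delta^{-6}W(\lambda).
\]
Since $W(\lambda/16)\le W(\lambda)/4$ and $0.9^{-6}<2$, the last line uses at most $1+\frac12D\delta^{-6}W(\lambda)$ sketches. Adding the two counts proves the bound.

\smallskip\noindent\textbf{(iii) Decomposition of the error in the loop.}
Write
\[
v_k=\nabla f(p_k),\qquad q_k=v_k-G,\qquad \xi_k=\hat v_k-v_k,\qquad B_k=\lambda+A_k .
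\]
Let $\E_k$ denote expectation conditional on everything before pass $k$. Given that history and $p_k$, the vector $\xi_k$ has mean zero.

Let $\Pi$ be the spectral projector of $\Lmat$ for the eigenvalues that are at least $1/\lambda$. It is used only in the analysis. The matrix $\Pi+\lambda\Lmat(I_d-\Pi)=\min\{I_d,\lambda\Lmat\}$ is dominated both by $I_d$ and by $(\lambda\Lmat)^\beta$. Since $m\ge\nu$, Assumption~\ref{ass:sketch} gives
\begin{equation}\label{eq:noise}
\E_k\bigl[\norm{\Pi\xi_k}^2+\lambda\norm{(I_d-\Pi)\xi_k}_\Lmat^2\bigr]\le\E_k\norm{v_k}^2 .
\end{equation}
Define
\[
S_k=\lambda G-\sum_{i\le k}a_i(q_i+\Pi\xi_i),\qquad Z_k=-\sum_{i\le k}a_i(I_d-\Pi)\xi_i,\qquad
u_k=\frac\lambda{B_k}S_k,\qquad \zeta_k=\frac\lambda{B_k}Z_k .
\]
The definition of $z_k$ and the identity $x-w=\lambda G$ show that $z_k-w=u_k+\zeta_k$. Also $\E\zeta_k=0$. We claim that
\begin{equation}\label{eq:loop}
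\rho^2\coloneqq\norm{u_n}^2+\lambda\norm{\zeta_n}_\Lmat^2\qquad\text{satisfies}\qquad\E\rho^2\le\gamma^2\lambda^2\norm G^2 .
\end{equation}

\smallskip\noindent\textbf{(iv) Proof of \eqref{eq:loop}.}
Let $h(y)=f(y)-f(w)-\ip G{y-w}$. This function is convex, $\nabla h(p_k)=q_k$, and $0\le h(y)\le\frac12\norm{y-w}_\Lmat^2$. Consider the potential
\[
\Phi_k=A_kh(p_k)+\frac\lambda{2B_k}\norm{S_k}^2+\frac{\lambda^2}{B_k}\norm{Z_k}_\Lmat^2,\qquad \Phi_0=\tfrac12\lambda^2\norm G^2 .
\]
From $A_k=\alpha k(k+1)/32$ and $\alpha\le\lambda$, we have $a_k^2\le\alpha A_k/8$ and $B_k\le2B_{k-1}$.

Apply the tangent inequality for $h$ at $p_k$ to the points $p_{k-1}$ and $w+\zeta_{k-1}=z_{k-1}-u_{k-1}$, with weights $A_{k-1}$ and $a_k$. By the definition of $y_k$,
\begin{equation}\label{eq:one}
A_kh(p_k)\le A_{k-1}h(p_{k-1})+\frac{a_k}2\norm{\zeta_{k-1}}_\Lmat^2+a_k\ip{q_k}{u_{k-1}}-A_k\ip{q_k}{y_k-p_k}.
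\end{equation}
Expanding $\norm{S_k}^2$ and using $B_k\ge B_{k-1}\ge\lambda$ gives
\begin{equation}\label{eq:two}
\frac\lambda{2B_k}\E_k\norm{S_k}^2\le\frac\lambda{2B_{k-1}}\norm{S_{k-1}}^2-a_k\E_k\ip{q_k}{u_{k-1}}+\frac{a_k^2}2\E_k\bigl[\norm{q_k}^2+\norm{\Pi\xi_k}^2\bigr].
\end{equation}
Since $\frac1{B_k}=\frac1{B_{k-1}}-\frac{a_k}{B_{k-1}B_k}\le\frac1{B_{k-1}}-\frac{a_k}{2B_{k-1}^2}$, we also have
\begin{equation}\label{eq:three}
\frac{\lambda^2}{B_k}\E_k\norm{Z_k}_\Lmat^2\le\frac{\lambda^2}{B_{k-1}}\norm{Z_{k-1}}_\Lmat^2-\frac{a_k}2\norm{\zeta_{k-1}}_\Lmat^2+a_k^2\lambda\,\E_k\norm{(I_d-\Pi)\xi_k}_\Lmat^2 .
\end{equation}
Take $\E_k$ in \eqref{eq:one} and add \eqref{eq:two} and \eqref{eq:three}. The terms in $u_{k-1}$ and $\zeta_{k-1}$ cancel. By \eqref{eq:noise} and $\frac12\norm{q_k}^2\le\norm{v_k}^2+\norm G^2$,
\begin{equation}\label{eq:phi}
\E_k\Phi_k\le\Phi_{k-1}-A_k\E_k\ip{q_k}{y_k-p_k}+2a_k^2\E_k\norm{v_k}^2+a_k^2\norm G^2 .
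\end{equation}

Now apply the induction hypothesis to the call that produces $p_k$, and let $G_k=G_\alpha(y_k)$. Part (a) gives $\E_k\norm{v_k}^2\le(9/8)^2\norm{G_k}^2$. Parts (b) and (c) then give
\begin{align*}
\E_k\ip{q_k}{y_k-p_k}&\ge\frac\alpha2\norm{G_k}^2-2\alpha\norm{G_k}\norm G\\
&\ge\frac{3\alpha}8\norm{G_k}^2-8\alpha\norm G^2\ \ge\ \frac\alpha4\E_k\norm{v_k}^2-8\alpha\norm G^2 .
\end{align*}
Substituting this into \eqref{eq:phi} and using $a_k^2\le\alpha A_k/8$, we obtain $\E_k\Phi_k\le\Phi_{k-1}+9\alpha A_k\norm G^2$. Therefore
\[
\E\Phi_n\le\bigl(\tfrac12\lambda^2+9n\alpha A_n\bigr)\norm G^2 .
\]
Put $t=\sqrt{\lambda/\alpha}$, so that $t\ge Q\gamma^{-3}$ and $8t/\gamma\le n\le9t/\gamma$. We have $\rho^2\le2\lambda\Phi_n/B_n$ and $B_n\ge A_n\ge\alpha n^2/32$. Hence
\[
\E\rho^2\le\Bigl(\frac{32t^2}{n^2}+\frac{18n}{t^2}\Bigr)\lambda^2\norm G^2\le\Bigl(\frac12+\frac{162}Q\Bigr)\gamma^2\lambda^2\norm G^2 .
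\]
As $Q\ge2^{16}$, this proves \eqref{eq:loop}.

\smallskip\noindent\textbf{(v) The final call.}
Let $x'=(x+15z_n)/16$, $\lambda'=\lambda/16$, $G'=G_{\lambda'}(x')$ and $w'=x'-\lambda'G'$. Write $e=z_n-w=u_n+\zeta_n$. Then
\[
w'-w+\lambda'(G'-G)=\tfrac{15}{16}e,\qquad x-x'=\tfrac{15}{16}(\lambda G-e).
\]
Take the inner product of the first identity with $G'-G=\nabla f(w')-\nabla f(w)$. By \eqref{eq:coco} and \eqref{eq:cs},
\[
\lambda'|G'-G|_{\lambda'}^2\le|G'-G|_{\lambda'}\,\rho .
\]
Since $|\cdot|_\lambda\le|\cdot|_{\lambda'}$, it follows from \eqref{eq:loop} that
\[
\bigl(\E|G'-G|_\lambda^2\bigr)^{1/2}\le16\gamma\norm G=0.08\,\delta\norm G,\qquad\bigl(\E\norm{G'}^2\bigr)^{1/2}\le1.01\norm G .
\]
We now use the induction hypothesis for the final call, conditionally on $x'$. By its part (a) and the triangle inequality,
\[
\bigl(\E|v-G|_\lambda^2\bigr)^{1/2}\le(0.9\cdot1.01+0.08)\,\delta\norm G\le\delta\norm G .
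\]
This proves (a).

Next, $\norm{\E e}=\norm{\E u_n}\le\gamma\lambda\norm G$, because $\E\zeta_n=0$. Put $q=v-G$. By (a), \eqref{eq:cs} and \eqref{eq:loop},
\begin{align*}
\E\ip v{\lambda G-e}&=\lambda\norm G^2+\lambda\ip{\E q}G-\ip G{\E e}-\E\ip qe\\
&\ge(1-\delta-\gamma-\delta\gamma)\lambda\norm G^2\ \ge\ 0.87\,\lambda\norm G^2 .
\end{align*}
Part (b) for the final call gives $\E\ip v{x'-p}\ge0$. Hence $\E\ip v{x-p}\ge\frac{15}{16}\cdot0.87\,\lambda\norm G^2$, which proves (b). Part (c) for the final call gives
\[
\norm{\E[x-p]}\le\tfrac{15}{16}(1+\gamma)\lambda\norm G+2\lambda'\,\E\norm{G'}\le2\lambda\norm G,
\]
which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Apply Proposition~\ref{prop:prox} with $x=x_0$ and $\delta=1/8$. The bound on the number of sketches follows from $8^6D\le c_\beta$. By (a), $v=\nabla f(\hat x)$ satisfies $\E\norm v^2\le(9/8)^2\norm G^2$. Convexity and (b) give
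\[
\E[f(\hat x)-f^\star]\le\E\ip v{x_0-x^\star}-\E\ip v{x_0-\hat x}\le\tfrac98R_0\norm G-\tfrac\lambda2\norm G^2\le\frac{R_0^2}\lambda .
\]
Furthermore, $0\le\ip G{w-x^\star}=\ip G{x_0-x^\star}-\lambda\norm G^2$. So $\norm G\le R_0/\lambda$, which gives the gradient bound. Taking $\lambda=R_0^2/\epsilon$ yields \eqref{eq:main}. For $\lambda=(N/(2c_\beta K_\beta))^2$, the number of sketches is at most $1+N/2\le N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tuned}]
Let $s=\sqrt{1+\log\Gamma}$. Then $Q=2^{16s}\le e^{12s}$ and $\Gamma^{2(2\beta-1)}\le e^{2s}$. The claim follows from Proposition~\ref{prop:moments}.
\end{proof}

\section{Missing proofs for Sections~\ref{sec:strong} and~\ref{sec:examples}}\label{app:strong}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Theorem~\ref{thm:convex} and strong convexity give
\[
\E[f(x_{k+1})-f^\star\mid x_k]\le\tfrac\mu4\norm{x_k-x^\star}^2\le\tfrac12\bigl(f(x_k)-f^\star\bigr).
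\]
Each step uses at most $1+2c_\beta K_\beta/\sqrt\mu$ sketches. This is at most $3c_\beta K_\beta/\sqrt\mu$, because $K_\beta\ge\sqrt\sigma\ge\sqrt L\ge\sqrt\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For $B\succeq0$ and $r=1$, the matrix $\E[PP^\top BPP^\top]$ equals
\[
\tfrac d{d+2}\bigl(2B+\tr(B)I_d\bigr),\qquad d\,\diag(B),\qquad 2B+\tr(B)I_d
\]
for the Haar, coordinate and Gaussian sketch, respectively. These standard identities are recorded in \cite[Appendix~F]{opt}. Taking $B=I_d$ and $B=\Lmat^\beta$ gives Table~\ref{tab:ex}.

With Hadamard eigenvectors, every diagonal entry of $\Lmat^\beta$ equals $\tr(\Lmat^\beta)/d$. So in all three cases $\frac12\tr\Lmat^\beta\le\tau_\beta\le3\tr\Lmat^\beta$, and in particular $K_1\ge\sqrt{d/2}$. For $1<a<2$, take $\beta=\frac14+\frac1{2a}\in(\frac12,\frac1a)$. Then $\tr\Lmat^\beta\le d^{1-a\beta}/(1-a\beta)$, and hence $c_\beta K_\beta=\Oh_a(d^{1-a/2})$. For $a=2$, we have $\tau_{1/2}=\Oh(\log d)$ and $\Gamma\le\sqrt{d+2}$, so Corollary~\ref{cor:tuned} gives the claim.
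\end{proof}

\section{Missing proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use \cite[Theorem~2.1]{dorn} in its form for quadratics. Let $0<\varepsilon\le LR^2/32$. Suppose that a randomized algorithm with a fixed budget of exact function values finds an $\varepsilon$-minimizer, with probability at least $2/3$, of every $L$-smooth positive definite quadratic on $\R^d$ whose minimizer has norm at most $R$. Then its budget is at least $\frac d{4096}\min\{d,\sqrt{LR^2/\varepsilon}\}$.

Take $x_0=0$. Put $\lambda=R^2/(96\epsilon)$, $\bar\lambda=\min\{\lambda,(\omega/\tau_\beta)^{1/\beta}\}$ and $\nu=\tau_\beta\bar\lambda^\beta$, so that $1\le\nu\le\omega$. Let $\Lmat=I_d/\bar\lambda$ and $d=\lfloor\nu\rfloor r$, with $r$ large enough that $d^2\ge32\lambda/\bar\lambda$. The rank-$r$ coordinate sketch consists of $r$ distinct uniformly chosen columns of $\sqrt{d/r}\,I_d$. It is unbiased and has $\E[(PP^\top)^2]=\lfloor\nu\rfloor I_d$, so Assumption~\ref{ass:sketch} holds.

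By Markov's inequality, the method has error at most $\varepsilon=3\epsilon$ with probability at least $2/3$. Here $LR^2/\varepsilon=32\lambda/\bar\lambda\in[32,d^2]$. For a quadratic, central differences compute one sketch exactly from $2r$ function values. Therefore
\[
2rN\ge\frac{\lfloor\nu\rfloor r}{4096}\sqrt{32\lambda/\bar\lambda}.
\]
Since $\lfloor\nu\rfloor\ge\nu/2$, this gives $N\ge W(\lambda)/3000$. Finally, $W(\lambda)\ge W(R^2/\epsilon)/96$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:endpoint}]
The function is a sum of $J$ chains with very different curvatures. Fast progress on one chain creates a large gradient, and the compressor uses this to slow down all flatter chains.

\smallskip\noindent\textbf{(i) One chain.}
Let $\psi(t)=t^2/2$ for $|t|\le1$ and $\psi(t)=|t|-1/2$ otherwise. For an integer $T\ge2$, order the coordinates of $\R^{T(J+1)}$ as $b_1,s_{1,1},\dots,s_{1,J},b_2,s_{2,1},\dots,s_{T,J}$. With $b_0\coloneqq2T$ and $s_{i,0}\coloneqq b_i/\sqrt J$, define
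\[
\phi_T=\sum_{i=1}^T\Bigl[\psi\bigl(\max\{b_{i-1}-b_i-1,0\}\bigr)+\sum_{l=1}^J\psi(s_{i,l-1}-s_{i,l})\Bigr].
\]
This function is nonnegative, convex and $8$-smooth, and its partial derivatives have absolute value at most $2$. It vanishes at the point $b_i=2T$, $s_{i,l}=2T/\sqrt J$, which has squared norm $8T^3$. If $b_T=0$, then $\phi_T\ge T\psi(1)=T/2$ by Jensen's inequality.

Suppose that $y$ is supported on the first $k$ coordinates. We claim that
\begin{itemize}
\item[(P1)] $\nabla\phi_T(y)$ is supported on the first $k+J+1$ coordinates;
\item[(P2)] if $\nabla\phi_T(y)$ is not supported on the first $k+1$ coordinates, then $\norm{\nabla\phi_T(y)}\ge J^{-2}$.
\end{itemize}
For $k=0$, only the first partial derivative is nonzero. For $k\ge1$, let $b_i$ be the last $b$-coordinate among the first $k$. Beyond position $k$, the gradient can be nonzero only at position $k+1$ and at $b_{i+1}$. This proves (P1).

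In the situation of (P2), we must have $b_i>1$ and $s_{i,J}=0$. Then $s_{i,l-1}-s_{i,l}\ge J^{-3/2}$ for some $l$. The partial derivatives with respect to $s_{i,l},\dots,s_{i,J}$ sum to $-\psi'(s_{i,l-1}-s_{i,l})\le-J^{-3/2}$. The Cauchy--Schwarz inequality now gives (P2).

\smallskip\noindent\textbf{(ii) The function and the compressor.}
Let $T_j=(8J^7)^j$ for $1\le j\le J$. Split $x$ into $J$ blocks, and set
\[
f(x)=\sum_{j=1}^JT_j^{-1}\phi_{T_j}\bigl(T_j^{3/2}x^{(j)}\bigr).
\]
Assumption~\ref{ass:smooth} holds with $\Lmat$ equal to $8T_j^2I$ on block $j$. We have $f^\star=0$, and the minimizer from (i) gives $R_0^2=8J$. Block $j$ of $\nabla f$ is $\sqrt{T_j}\,\nabla\phi_{T_j}$.

For a vector $v$, let $v^{[j]}$ be its restriction to the last nonzero coordinate of block $j$ and the at most $J$ coordinates of that block immediately before it. If the block is zero, let $v^{[j]}=0$. Put
\[
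\pi_j=\begin{cases}T_j/T_J&\text{if }\norm{v^{[j]}}>\norm v/J,\\ T_j/(JT_J)&\text{otherwise.}\end{cases}
\]
Independently for each $j$, the map $\Cc$ multiplies $v^{[j]}$ by $1/\pi_j$ with probability $\pi_j$ and erases it otherwise. All other coordinates are unchanged. Then $\Cc$ is unbiased, and we may take $\omega=JT_J$, so that $\log\omega=\Theta(J\log J)$. The vectors $v^{[j]}$ in the second case have total squared norm at most $\norm v^2/J$. Hence
\[
\E\norm{\Cc(v)}_{\Lmat^{1/2}}^2\le\sqrt8\,T_J\bigl(\norm v^2+J\cdot\norm v^2/J\bigr)\le6T_J\norm v^2,
\]
and we may take $K_{1/2}=\tau_{1/2}=6T_J$.

\smallskip\noindent\textbf{(iii) Progress per sketch.}
Let $k_j$ be the last position in block $j$ that has been nonzero in some answer, with $k_j=0$ initially. Let
\[
\Psi=\sum_{j=1}^J\frac{k_j}{(J+1)T_j}.
\]
Condition on the history and on the next query point, and let $v$ be the gradient there. By (P1), all nonzero entries of block $j$ beyond position $k_j$ belong to $v^{[j]}$. So $k_j$ increases with probability at most $\pi_j$, and by at most $J+1$.

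Call block $j$ \emph{jumping} if $v$ has a nonzero entry in it beyond position $k_j+1$. A block that is not jumping adds at most $\pi_j/((J+1)T_j)\le1/(JT_J)$ to $\Psi$ in expectation. If some block is jumping, let $i$ be the largest such index. Block $i$ adds at most $\pi_i/T_i\le1/T_J$. By (P2), $\norm v^2\ge T_iJ^{-4}$. Thus, for $j<i$,
\[
\norm{v^{[j]}}^2\le4(J+1)T_j\le T_iJ^{-6}\le\norm v^2/J^2 .
\]
Every other jumping block therefore adds at most $\pi_j/T_j=1/(JT_J)$. In total, each sketch increases $\E\Psi$ by at most $2/T_J$.

\smallskip\noindent\textbf{(iv) Conclusion.}
Take $N=JT_J/8$, so that $\E\Psi\le J/4$ after $N$ sketches. A block in which the coordinate $b_{T_j}$ has been reached contributes at least $1/2$ to $\Psi$. The expected number of such blocks is therefore at most $J/2$. In every other block the output has $b_{T_j}=0$, so that block contributes at least $1/2$ to $f(\hat x)$. Hence $\E[f(\hat x)-f^\star]\ge J/4$. Since $K_{1/2}^2R_0^2/N^2=18432/J$, the theorem follows.
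\end{proof}

\end{document}
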